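# Change-point estimation at the parametric rate over zoom-invariant smoothness classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed design regression function that consists of an unknown part $h$ and one jump of size $\Delta$. In place of a Lipschitz condition, $h$ ranges over an arbitrary closed, convex, symmetric class of bounded oscillation that is preserved by adding constants, reflecting and zooming in. We show that every fixed jump can be located at the uniform rate $O_p(n^{-1})$ if and only if the class contains no step function. One estimator, which does not depend on the class, attains this rate on all such classes, even for merely uncorrelated errors of bounded variance. For Gaussian errors and classes stable under linear interpolation, there is a gap as $\Delta\to0$. The minimax constant in front of $n^{-1}$ has order $\Delta^{-2}$ if the class is equicontinuous, and is at least $\exp(c/|\Delta|)$ otherwise. In the second case no estimator attains the rate $O_p(n^{-1}\Delta_n^{-2})$ for any sequence $\Delta_n\to0$ with $n\Delta_n^2\to\infty$. Trigonometric sums attain the exponential bound, up to the value of $c$.

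*Keywords:* Conjugate function; Discontinuity; Equicontinuity; Minimax lower bound; Nonparametric regression; Rate of convergence

## 1. Introduction

A jump in a regression curve can be located far more precisely than the curve itself can be estimated. Korostelev (1987) showed this in the white noise model for functions that are Lipschitz away from the jump. In fixed design regression, the kernel method of Müller (1992) was followed by estimators with rate $O_p(n^{-1})$ in Loader (1996), Müller and Song (1997) and Gijbels et al. (1999). Müller and Song also treated shrinking, or "contiguous", jumps $\Delta_n\to0$. Under a Lipschitz condition they obtained the rate $O_p(n^{-1}\Delta_n^{-2})$ and a Brownian limit.

Later work covers cusps (Raimondo, 1998), adaptive smoothing (Spokoiny, 1998), indirect observations (Goldenshluger et al., 2006) and piecewise constant means (Verzelen et al., 2023). In these rate results the function lies, away from its singular points, in a prescribed equicontinuous class. For general piecewise continuous functions, Kohler and Krzyżak (2013) proved consistency.

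We ask how far the smoothness assumption can be relaxed, and we answer without choosing a scale of function spaces. The model is that of Müller and Song,

$$y_i=h(x_i)+\Delta 1_{[\tau,1]}(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad 1\le i\le n. \tag{1.1}$$

Here $\tau\in[\eta,1-\eta]$ for a fixed $0<\eta\le1/4$, and $h$ belongs to a class $\mathcal H$. Our main assumption is that zooming in does not make a function rougher. More precisely, the restriction of $h\in\mathcal H$ to a subinterval, rescaled to $[0,1]$, is again in $\mathcal H$.

For i.i.d. errors, this assumption alone implies that any uniformly consistent pilot estimator of a fixed jump can be improved to the rate $n^{-1}$ (Theorem 2.1). For closed, convex, symmetric classes of bounded oscillation, the fixed and the contiguous results of Müller and Song turn out to have different limits.

The fixed jump rate extends, for all jump sizes, exactly to the classes that contain no step (Theorem 2.2). In such a class the regression function need not be close to a step function in any prescribed window around $\tau$. Nevertheless one estimator, built from the kernel $1/x$, works on all of them.

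For Gaussian errors and classes stable under interpolation, the contiguous rate extends, for slowly shrinking jumps, exactly to the equicontinuous classes. All other such classes lose a factor of at least $\exp(c/|\Delta|)$ (Theorem 2.3). On them, for small fixed jumps, the rate $n^{-1}$ is also incompatible with the usual random walk limit at $h\equiv0$ (Theorem 2.4).

Several of the ideas used are classical. The kernel $1/x$ goes back to Lukács (1920), who recovered jumps from conjugate Fourier sums. Gelb and Tadmor (1999) replace it by other kernels because it converges slowly. Our argument for its universality is an averaging over dilations, as in the Markov–Kakutani theorem. The lower bound is suggested by the existence of minimal invariant function spaces (Arazy et al., 1985; Meyer, 1992). Theorem 2.1 uses the median device of Nemirovsky and Yudin (1983).

Section 2 contains the estimator and the main results, and Section 3 gives examples that show their sharpness. The proofs are in Sections 4 and 5.

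## 2. Proposed estimator and main results

Only rational arguments enter (1.1), so we regard $h$ as a function on $I=[0,1]\cap\mathbb Q$. We call it continuous if it extends continuously to $[0,1]$. The following conditions on a nonempty class $\mathcal H$ are used.

(H1) $\mathcal H$ is convex, and is closed under $h\mapsto-h$, addition of constants and pointwise limits.

(H2) If $h\in\mathcal H$ and $\phi:I\to I$ is affine and nonconstant, then $h\circ\phi\in\mathcal H$.

(H3) There is an $L<\infty$ such that $|h(x)-h(x')|\le L$ for all $h\in\mathcal H$ and $x,x'\in I$.

(H4) There is a $C<\infty$ such that, for all $h\in\mathcal H$ and all $n$, the linear interpolant of $h$ at $0,1/n,\dots,1$ lies in $C\mathcal H$.

Conditions (H1)–(H3) hold for Lipschitz and Hölder balls with exponent at most one, for balls of functions of bounded variation, and for the class of all functions obeying a given modulus of continuity. Upper bounds for a closed class hold for its subclasses. For Gaussian errors, minimax lower bounds carry over to its dense subclasses.

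We use three increasingly strong conditions on the errors.

(E1) The $\varepsilon_i$ are uncorrelated, with mean zero and variance at most $\sigma^2$.

(E2) The $\varepsilon_i$ are i.i.d., with a fixed law of mean zero and variance $\sigma^2>0$.

(E3) The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$.

"Uniformly" refers to $h\in\mathcal H$ and $\tau\in[\eta,1-\eta]$. Put $k_0=\lceil n\tau\rceil-1$, so that the jump affects the indices $i>k_0$. The data depend on $\tau$ only through $k_0$, so no uniform rate is faster than $n^{-1}$. The letters $c,C$ denote positive constants that may change from line to line.

**Theorem 2.1.** *Assume* (H2) *and* (E2), *and fix $\Delta\ne0$. If some estimator of $\tau$ is uniformly consistent, then some estimator has error $O_p(n^{-1})$ uniformly.*

To decide when this happens, define the height of the largest step in the class,

$$J=\max\{a\ge0:\ a1_{[1/2,1]}\in\mathcal H\}.$$

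For integers $1\le m\le M$ and $M<k\le n-M$, let

$$S_{m,M}(k)=\frac{\sum_{j=m}^M j^{-1}(y_{k+j}-y_{k-j})}{\sum_{j=m}^M j^{-1}}. \tag{2.1}$$

The proposed estimator maximizes this statistic in shrinking windows. Start with $N_0=n$ and $z_0=0$, and repeat the following stage as long as $N_s\ge2$.

1. Put $m=\lfloor N_s^{3/4}\rfloor$ and $M=\lfloor N_s^{7/8}\rfloor$.
2. Let $z_{s+1}$ be the smallest maximizer of $|S_{m,M}(k)|$ among the multiples $k$ of $m$ with $|k-z_s|\le2N_s$ and $M<k\le n-M$. If there is no such $k$, put $z_{s+1}=z_s$.
3. Put $N_{s+1}=N_s^{7/8}$.

The estimator $\hat\tau$ is the last $z_s$ divided by $n$. It uses no knowledge of $\mathcal H$, $\Delta$, $\sigma$ or $\eta$.

By (H2), the contribution of $h$ to (2.1) is bounded in absolute value by

$$\lambda(m,M)=\sup_{h\in\mathcal H}\frac{\left|\sum_{j=m}^M j^{-1}\{h(\tfrac12+\tfrac j{2M})-h(\tfrac12-\tfrac j{2M})\}\right|}{\sum_{j=m}^M j^{-1}}.$$

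The key fact is that $\lambda(m,M)\to J$ as $M/m\to\infty$ (Lemma 4.1). Asymptotically, no member of the class biases (2.1) more than a step does. For each $\xi>0$ we can therefore choose $N_*(\xi)\ge(3/\eta)^8$ such that

$$\lambda(\lfloor N^{3/4}\rfloor,\lfloor N^{7/8}\rfloor)\le J+\xi\qquad\text{for all }N\ge N_*(\xi).$$

Numerical constants have not been optimized.

**Theorem 2.2.** *Assume* (H1)–(H3) *and* (E1).

(A) *If $|\Delta|\le J$, no estimator of $\tau$ is consistent for all $h\in\mathcal H$ and all $\tau$.*

(B) *If $|\Delta|>2J$, put $\xi=(|\Delta|-2J)/5$. For all $n$ and all $u\ge N_*(\xi)$,*

$$\sup_{h,\tau}P(n|\hat\tau-\tau|>30u)\le C\sigma^2\xi^{-2}u^{-1/2}, \tag{2.2}$$

*where $C$ is an absolute constant.*

*In particular, every fixed jump can be located at the uniform rate $O_p(n^{-1})$ if and only if $J=0$, and in that case $\hat\tau$ attains this rate.*

We turn to small jumps. Under (E3), let $r_n(\Delta)$ be the infimum of the $r$ for which some estimator $\tilde\tau$ satisfies $\sup_{h,\tau}P(|\tilde\tau-\tau|>r)\le1/4$. This estimator may depend on $\mathcal H$, $\Delta$ and $\sigma$. The minimax constant is

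$$K(\Delta)=\limsup_{n\to\infty}\,n\,r_n(\Delta).$$

If $J=0$, then (2.2) gives

$$K(\Delta)\le C\{N_*(|\Delta|/5)+(\sigma/\Delta)^4\}<\infty. \tag{2.3}$$

Call $\mathcal H$ *equicontinuous* if it is equicontinuous at $x=1/2$. By (H2), this is equivalent to $\omega(t)\to0$ as $t\to0$, where

$$\omega(t)=\sup\{|h(x)-h(x')|:\ h\in\mathcal H,\ x,x'\in[\eta/2,1-\eta/2],\ |x-x'|\le t\}.$$

**Theorem 2.3.** *Assume* (H1)–(H3).

(A) *Let $\mathcal H$ be equicontinuous and assume* (E2). *There is an estimator $\check\tau$ such that, if $\Delta_n\to0$ and $\omega(n^{-1/4})+n^{-1/4}=o(|\Delta_n|)$, then*

$$n\Delta_n^2(\check\tau-\tau)\xrightarrow{\mathcal L}\sigma^2\operatorname*{arg\,max}_{t\in\mathbb R}\{W(t)-|t|/2\} \tag{2.4}$$

*along every sequence of parameters $(h,\tau)$. Here $W$ is a two-sided Brownian motion. Under* (E3), *$K(\Delta)$ has exact order $\sigma^2/\Delta^2$ for $0<|\Delta|\le\sigma$.*

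(B) *Let $\mathcal H$ satisfy* (H4) *and not be equicontinuous, and assume* (E3). *There is a $c>0$, depending only on $\mathcal H$, such that for all $n$ and $0<|\Delta|\le c\sigma$,*

$$r_n(\Delta)\ge c\min\Big\{1,\ \frac{\sigma^2}{n\Delta^2}\,e^{c/|\Delta|}\Big\}. \tag{2.5}$$

*Moreover, let $\Delta_n\to0$ and $n\Delta_n^2\to\infty$. For every sequence of estimators there are a fixed continuous $h\in\mathcal H$ and a fixed $\tau$ at which the error is not $O_p(n^{-1}\Delta_n^{-2})$.*

Part (A) is a routine extension of the argument of Müller and Song, and its range of $\Delta_n$ is not the widest possible. It is included to show that (B) marks the exact boundary.

The last result concerns the limit law for a fixed jump. Let $p(\Delta)$ be the probability that a two-sided random walk, with independent $N(-|\Delta|/2,\sigma^2)$ steps in each direction from the origin, has its maximum at the origin. This is the limiting probability that maximum likelihood finds $k_0$ when $h$ and $\Delta$ are known and $\tau$ is an interior point. Call $\tilde\tau$ *efficient at $h\equiv0$* if

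$$\liminf_{n\to\infty}\ \inf_\tau P_{0,\tau}(\lceil n\tilde\tau\rceil-1=k_0)\ge p(\Delta).$$

**Theorem 2.4.** *Assume* (H1)–(H4) *and* (E3). *If $\mathcal H$ is equicontinuous, then for every fixed $\Delta\neq0$ the estimator $\check\tau$ is efficient at $h\equiv0$ and has error $O_p(n^{-1})$ uniformly. Otherwise, for every sufficiently small fixed $|\Delta|>0$, no estimator has both properties.*

Thus, for small fixed jumps, any estimator with the universality of $\hat\tau$ must give up some efficiency in the pure step model.

## 3. Trigonometric sums and other examples

Our minimax lower bounds use the following two-point principle. Under (E3), suppose that two parameter values with change points $\tau_1<\tau_2$ have mean vectors at Euclidean distance at most $\sigma$. Their laws are then within $0.4$ in total variation. Under one of them, any given estimator errs by at least $(\tau_2-\tau_1)/2$ with probability at least $0.3$. Hence

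$$r_n(\Delta)\ge(\tau_2-\tau_1)/2. \tag{3.1}$$

**Example 1** (the exponential bound is attained). Let $\mathcal W$ be the closure of the set of functions

$$a_0+\sum_{\nu\ge1} a_\nu\cos(\theta_\nu x+\beta_\nu),\qquad\sum_{\nu\ge1}|a_\nu|\le1,$$

with unrestricted frequencies. This models periodic components of unknown periods. The class also contains all sums of Gaussian, Lorentzian or triangular peaks of arbitrary widths and total height at most one, since these peaks are mixtures of cosines.

Clearly $\mathcal W$ satisfies (H1)–(H3) and is not equicontinuous. By Poisson summation, the linear interpolant of $e^{i\theta x}$ at the integers is

$$\sum_{l\in\mathbb Z}\Big\{\frac{\sin(\theta/2+\pi l)}{\theta/2+\pi l}\Big\}^2e^{i(\theta+2\pi l)x}.$$

The coefficients are nonnegative and sum to one, which gives (H4).

The partial sums of $\sum_j j^{-1}\sin j\theta$ are uniformly bounded, so $\lambda(m,M)\le C/\log(M/m)$ and $J=0$. Now (2.3) and (2.5) give

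$$c/|\Delta|\le\log K(\Delta)\le C/|\Delta|\qquad\text{for small }|\Delta|.$$

The upper bound is attained by $\hat\tau$.

**Example 2** (the constant can be arbitrarily large). Take any $a_\nu\downarrow0$ and any positive integers $R_\nu$. Let $f_\nu$ be the linear interpolant, at the integers, of the indicator of $\{1,\dots,R_\nu\}$. Let $\mathcal H$ be the smallest class satisfying (H1) that contains all the functions $a_\nu f_\nu(a+bx)$. It satisfies (H2) and (H3).

Each $f_\nu$ is a finite sum of triangular peaks. Hence $\lambda(m,M)\le a_\nu+C_\nu/\log(M/m)$ for every $\nu$, and $J=0$. For $\Delta=2a_\nu$, the functions $\mp a_\nu f_\nu(nx-k)$ give identical data for two change points at distance $R_\nu/n$. Therefore $K(2a_\nu)\ge R_\nu/2$.

**Example 3** (the factor 2 in Theorem 2.2 cannot be lowered). The class of all functions with oscillation at most $L$ has $J=L$. If $|\Delta|\le2J$, it contains $\mp(\Delta/2)1_{[\tau_1,\tau_2)}$, and these functions make $\tau_1$ and $\tau_2$ indistinguishable.

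**Example 4** (the gap needs (H4)). Fix $q>2$, and let $\mathcal H$ consist of the functions $a_0+v$ with $\sum_{x\in I}|v(x)|^q\le1$. Then (H1)–(H3) hold. Taking $v=\mp\Delta/2$ at $\lfloor|2/\Delta|^q\rfloor$ consecutive design points shows that $K(\Delta)\ge c|\Delta|^{-q}$ for small $|\Delta|$. Hölder's inequality gives $\lambda(m,M)\le Cm^{-1/q}$ for $M\ge2m$. By (2.3), $K(\Delta)$ grows only polynomially in $1/|\Delta|$.

**Example 5** (intermediate rates occur without (H2)). Fix $0<\alpha<1$ and $\Delta=1$. Consider the functions of oscillation at most one that satisfy

$$|h(x+t)-h(x)|+|h(x'+t)-h(x')|\le0.9\qquad\text{whenever }t>0,\ |x-x'|\ge5t^\alpha.$$

This class satisfies (H1) and (H3).

Let $f$ interpolate the indicator of $\lceil n^{1-\alpha}\rceil$ consecutive design points. Then $\pm f/2$ belongs to the class. Indeed, for $t\le0.9/n$ each increment is at most $0.45$. For larger $t$ at most one increment is nonzero, because the support of $f$ has length at most $3n^{-\alpha}$. Thus $r_n(1)\ge n^{-\alpha}/2$ for large $n$.

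Conversely, maximize $m^{-1}\sum_{j=1}^m(y_{k+j}-y_{k+j-m})$ with $m=\lceil C\sigma^2\log n\rceil$. Its mean at $k_0$ exceeds its mean at $k$ by at least $0.1$ when $|k-k_0|/n\ge5(m/n)^\alpha$. For large $C$, the noise is uniformly below $0.05$ with probability tending to one. Hence $r_n(1)=n^{-\alpha+o(1)}$.

## 4. Proofs: Fixed jumps

**Proof of Theorem 2.1.** Let $\tilde\tau_n$ be uniformly consistent, with values in $[0,1]$. Choose an even $n_0\ge20$ such that $P(|\tilde\tau_{n_0}-\tau|>1/20)\le1/4$ uniformly.

Let $d\ge2$ be a power of two with $N=n_0d\le\eta n$. Let $z$ be a nonrandom multiple of $d$ with

$$|z-n\tau|\le N/5. \tag{4.1}$$

For $l=0,\dots,d-1$, put $\phi_l(x)=\{z+l+(x-\frac12)N\}/n$. These maps send $I$ into $I$, and $\phi_l^{-1}(\tau)\in[1/4,3/4]$. By (H2), the observations at the points $\phi_l(i/n_0)$, $1\le i\le n_0$, follow model (1.1) with sample size $n_0$ and change point $\phi_l^{-1}(\tau)$. The $d$ subsamples are disjoint and hence independent.

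Apply $\tilde\tau_{n_0}$ to each subsample, map the result back by $n\phi_l$, and take the median. By Hoeffding's inequality, the median is within $N/20$ of $n\tau$ except with probability $e^{-d/8}$. After rounding to a multiple of $d/2$, it then satisfies (4.1) with $N/2$ in place of $N$. At most $n_0$ multiples of $d$ satisfy (4.1). So the step succeeds for all of them simultaneously, except with probability $n_0e^{-d/8}$, and $z$ may be chosen from the data.

Start with the largest admissible $d$, and with the multiple of $d$ nearest to $n\tilde\tau_n$. Then (4.1) holds with probability tending to one uniformly. Iterate down to $d=2$, stopping early if a required observation does not exist, and report the last $z/n$.

Each step moves $z$ by at most $N$. If all steps with $d\ge u$ succeed, the final error is therefore at most $Cn_0u/n$. The exceptional probability is at most $o(1)+n_0\sum_{d\ge u}e^{-d/8}$. □

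For the rest of this section we assume (H1)–(H3). We first note that

$$\tfrac a2\operatorname{sgn}(x-\tfrac12)\in\mathcal H\ \text{ or }\ a1_{[1/2,1]}\in\mathcal H\quad\Longrightarrow\quad a1_{[\tau,1]}\in\mathcal H\ \text{ for all }\tau\in(0,1). \tag{4.2}$$

To see this, compose with $x\mapsto\frac12+\frac12(x-t)$, let the rational $t$ increase strictly to $\tau$, and add a constant if necessary.

**Lemma 4.1.** *As $M/m\to\infty$, $\lambda(m,M)\to J$.*

**Proof.** The step of height $J$ shows that $\lambda\ge J$. Let $a=\limsup\lambda(m,M)$, which is at most $L$. Choose a sequence of triples $(m,M,h)$, with $M/m\to\infty$ and $h\in\mathcal H$, such that

$$\frac1{\log(M/m)}\sum_{j=m}^M\frac{v(j)-v(-j)}j\to a,\qquad v(t)=h\Big(\frac12+\frac t{2M}\Big)-h\Big(\frac12\Big). \tag{4.3}$$

Note that $|v|\le L$.

Fix a positive integer $Q$. In this proof the $O$-terms may depend on $Q$ and $L$. Put

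$$\ell=Q!,\qquad D=\lfloor(M-\ell)/Q\rfloor,\qquad Z=\sum_{d=m}^Dd^{-1}=\log(M/m)+O(1).$$

For rational $x\in[-1,1]$, define

$$f(x)=\frac1{2\ell Z}\sum_{d=m}^D\sum_{l=0}^{\ell-1}\frac{v(l+dQx)-v(l-dQx)}d.$$

All arguments of $v$ lie in $[-M,M]$, and $f$ is odd. The function $x\mapsto f(2x-1)$ is a convex combination of functions $\pm\{h\circ\phi-h(\frac12)\}$, so it belongs to $\mathcal H$.

For $q\in\{1,\dots,Q\}$, collect terms to write

$$\frac1\ell\sum_{d=m}^D\sum_{l=0}^{\ell-1}\frac{v(l+dq)}d=\sum_jw_jv(j),\qquad w_j\ge0,\quad\sum_jw_j=Z.$$

Suppose that $Qm+\ell\le j\le D-\ell$. Since $q$ divides $\ell$, exactly $\ell/q$ integers $d$ satisfy $j-\ell<dq\le j$. They all lie in $[m,D]$, and each has $1/d=q/j+O(j^{-2})$. Hence $w_j=1/j+O(j^{-2})$.

These indices carry total weight $\log(M/m)+O(1)$, so the remaining indices carry weight $O(1)$. It follows that

$$\sum_jw_jv(j)=\sum_{j=m}^Mv(j)/j+O(1).$$

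The same count, with $j\le dq<j+\ell$, applies to the terms $v(l-dq)$ and gives $\sum_{j=m}^Mv(-j)/j+O(1)$. By (4.3), $f(q/Q)\to a/2$ for $q=1,\dots,Q$.

Thus for every $Q$ there is an odd $f_Q$ such that $f_Q(2x-1)\in\mathcal H$ and $|f_Q(q/Q)-a/2|\le1/Q$ for $1\le q\le Q$. As $Q$ runs through the factorials, $f_Q(x)\to\frac a2\operatorname{sgn}x$ at every rational $x\in[-1,1]$. By (H1) and (4.2), $a\le J$. □

**Proof of Theorem 2.2.** If $|\Delta|\le J$, then $-\Delta1_{[\tau,1]}\in\mathcal H$ for every $\tau$, by (4.2) and (H1). The zero regression function is then compatible with every $\tau$. This proves (A).

For (B), consider a stage with $N=N_s\ge u$. Here $\sum_{j=m}^Mj^{-1}\ge\frac18\log N\ge1$, so

$$\operatorname{var}S_{m,M}(k)\le2\sigma^2\sum_{j\ge m}j^{-2}\le4\sigma^2/m.$$

Let $E_s$ be the event that $|S_{m,M}(k)-ES_{m,M}(k)|\le\xi$ for all multiples $k$ of $m$ with $|k-k_0|\le3N$ and $M<k\le n-M$. This is a nonrandom set of at most $7N/m$ indices. Chebyshev's inequality gives

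$$P(E_s^c)\le28\sigma^2\xi^{-2}N/m^2\le C\sigma^2\xi^{-2}N^{-1/2}. \tag{4.4}$$

Suppose that $E_s$ occurs and that $|z_s-k_0|\le N$. Then all candidates of the stage are within $3N$ of $k_0$. Since $n\ge(3/\eta)^8$, we have $m+M\le2\eta n/3$. The multiple $k$ of $m$ with $k\le k_0<k+m$ is therefore a candidate. At this $k$ the jump contributes exactly $\Delta$ to (2.1), so

$$|S_{m,M}(k)|\ge|\Delta|-J-2\xi=J+3\xi.$$

At a candidate with $|k-k_0|>M$ the jump contributes nothing, and $|S_{m,M}(k)|\le J+2\xi$. Hence $|z_{s+1}-k_0|\le M\le N_{s+1}$.

Initially $|z_0-k_0|\le N_0$. If $E_s$ occurs at all stages with $N_s\ge u$, induction gives $|z_s-k_0|<u$ at the first $s$ with $N_s<u$. Since $N_{s+1}\le2^{-1/8}N_s$ at every stage, the remaining stages move $z_s$ by at most $2u/(1-2^{-1/8})<25u$. Thus $n|\hat\tau-\tau|\le30u$. Summing (4.4) over the stages with $N_s\ge u$ proves (2.2). □

## 5. Proofs: Small jumps and efficiency

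**Proof of Theorem 2.3(A).** Put $m=\lfloor n^{3/4}\rfloor$ and $e_n=\omega(n^{-1/4})+n^{-1/4}$. Let $\bar y_l$ be the mean of the data in the block of indices $((l-1)m,lm]$. We consider only those $l$ for which the design points of blocks $l-2,\dots,l+2$ lie in $[\eta/2,1-\eta/2]$.

By Chebyshev's inequality, the block means of the errors are uniformly $O_p(n^{-1/4})$. Over five consecutive blocks, $h$ varies by at most $5e_n$. Let $\hat l$ maximize $|\bar y_{l+1}-\bar y_{l-1}|$. If $e_n=o(|\Delta|)$, then with probability tending to one $\hat l$ differs by at most one from the number of the block containing $k_0$.

Put $\hat\mu=(\bar y_{\hat l+2}+\bar y_{\hat l-2})/2$ and $\hat s=\operatorname{sgn}(\bar y_{\hat l+2}-\bar y_{\hat l-2})$. Let $\check k$ maximize

$$T(k)=\hat s\sum_{i\le k}(\hat\mu-y_i)$$

over blocks $\hat l-2,\dots,\hat l+2$, and set $\check\tau=\check k/n$. With probability tending to one, $\hat s=\operatorname{sgn}\Delta$ and the search range contains $[k_0-m,k_0+m]$. On this event,

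$$T(k_0+j)-T(k_0)=U_j-|j|\{|\Delta|/2+O_p(e_n)\}, \tag{5.1}$$

uniformly over the search range and the parameters. Here $U_j$ is a two-sided random walk whose steps are the errors, with a fixed sign on each side.

The Hájek–Rényi inequality now gives

$$P(|\check k-k_0|\ge u)\le C\sigma^2/(u\Delta^2)+o(1). \tag{5.2}$$

If $\Delta=\Delta_n\to0$, take $j=\lfloor t/\Delta_n^2\rfloor$ in (5.1) and multiply by $|\Delta_n|$. Since $m\Delta_n^2\to\infty$, Donsker's theorem gives convergence to $\sigma W(t)-|t|/2$ on compact intervals. This process has a unique maximizer (Bhattacharya and Brockwell, 1976). Together with (5.2) and Brownian scaling, this proves (2.4).

For fixed $0<|\Delta|\le\sigma$, (5.2) gives $K(\Delta)\le C\sigma^2/\Delta^2$. The reverse bound is (3.1) with $h\equiv0$ and $n(\tau_2-\tau_1)=\lfloor\sigma^2/\Delta^2\rfloor$. □

In the next two lemmas, $\mathcal H$ satisfies (H1)–(H4) and is not equicontinuous. Constants may depend on $\mathcal H$.

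Let $\mathcal B$ be the linear space of bounded continuous functions $F$ on $\mathbb R$ for which there is a $C$ such that $x\mapsto F(a+bx)$ lies in $C\mathcal H$ for all real $a,b$. If $F\in\mathcal B$ and $\mu$ is a finite signed measure, then $\int F(a+bx)\,d\mu(a,b)$ also lies in $\mathcal B$. This follows from the Hahn–Banach theorem, since the closed convex set $\mathcal H$ is defined by linear inequalities that each involve finitely many function values.

**Lemma 5.1.** *There are $B,G\in\mathcal B$ such that $B(0)>0$, $|B(x)|\le C/(1+|x|)$, $G$ is odd, and*

$$|G(x)|\le C\min(|x|,|x|^{-1}),\qquad\int_0^\infty G(t)\,\frac{dt}t=\frac12.$$

**Proof.** There are $\delta>0$, functions $h_N\in\mathcal H$ and rationals $t_N$ with $0<|t_N|\le1/(2N)$ such that $|h_N(\frac12+t_N)-h_N(\frac12)|\ge\delta$. Let $F_N$ interpolate the values $h_N(\frac12+jt_N)-h_N(\frac12)$ linearly at the integers $j\in[-N,N]$.

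By (H1), (H2) and (H4), $F_N(a+bx)$ lies in $C\mathcal H$ whenever $a$ and $a+b$ are rationals in $[-N,N]$. The $F_N$ are uniformly bounded and uniformly Lipschitz. A subsequence therefore converges pointwise to a bounded Lipschitz function $F$ with $|F(1)-F(0)|\ge\delta$. Since $F$ is continuous and $\mathcal H$ is closed, $F\in\mathcal B$.

Choose a smooth, compactly supported $\psi$ such that $A=F*\psi$ is not constant. Then $A$ and all its derivatives lie in $\mathcal B$. After a translation and a change of sign, $A'(0)>0$. Put

$$B(x)=\int_1^2A'(bx)\,db=\frac{A(2x)-A(x)}x,$$

so that

$$B'(x)=\int_1^2bA''(bx)\,db=\frac{2A'(2x)-A'(x)-B(x)}x.$$

Thus $B$ and $B'$ lie in $\mathcal B$ and are $O(1/|x|)$. Also $B''$ is bounded and $B(0)>0$. Translate $B$ so that its maximum is attained at the origin.

The function $G(x)=B'(-x)-B'(x)$ is odd, lies in $\mathcal B$ and satisfies the stated bound. Integration by parts gives

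$$\int_0^\infty G(t)\,\frac{dt}t=\int_0^\infty\frac{2B(0)-B(t)-B(-t)}{t^2}\,dt>0.$$

It remains to multiply $G$ by a constant. □

**Lemma 5.2.** *There is a $c_1>0$ with the following property. Let $0<\epsilon\le1$, $0<|\Delta|\le c_1\sigma$ and*

$$0<\tau_2-\tau_1\le\frac{c_1^2\sigma^2}{n\Delta^2}\exp(c_1\epsilon/|\Delta|).$$

*Then there is a continuous $h\in\epsilon\mathcal H$, with $\sup|h|\le C|\Delta|$, such that the mean vectors for $(-h,\tau_1)$ and $(h,\tau_2)$ are at distance at most $\sigma$.*

**Proof.** Let $\Psi(x)=\int_0^xG(t)t^{-1}dt$. By Lemma 5.1,

$$\big|1_{[0,\infty)}(x)-\tfrac12-\Psi(x)\big|\le\frac C{1+|x|},\qquad|\Psi'(x)|\le\frac C{1+x^2}. \tag{5.3}$$

Put $m=c_1^2\sigma^2/\Delta^2\ge1$, $R=\exp(c_1\epsilon/|\Delta|)$ and $w=R^2m$. Define

$$v(t)=\int_m^wG(t/s)\,\frac{ds}s=\Psi(t/m)-\Psi(t/w),\qquad h(x)=\frac\Delta2\{v(nx-n\tau_1)-v(nx-n\tau_2)\}.$$

The measure $ds/s$ has mass $2\log R$ on $[m,w]$. Hence $h\in(C|\Delta|\log R)\mathcal H=Cc_1\epsilon\mathcal H$, which is contained in $\epsilon\mathcal H$ for small $c_1$. Since $\Psi$ is bounded, $\sup|h|\le C|\Delta|$.

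Write $t_\nu=i-n\tau_\nu$ for $\nu=1,2$. The difference of the two means at index $i$, divided by $\Delta$, is

$$\{1_{[0,\infty)}(t_1)-\tfrac12-\Psi(t_1/m)\}-\{1_{[0,\infty)}(t_2)-\tfrac12-\Psi(t_2/m)\}+\{\Psi(t_1/w)-\Psi(t_2/w)\}.$$

By (5.3), each of the first two terms has sum of squares at most $Cm$. Since $|t_1-t_2|\le Rm\le w$, the third has sum of squares at most $C(Rm/w)^2w=Cm$. The squared distance is therefore at most $C\Delta^2m=Cc_1^2\sigma^2$. This is at most $\sigma^2$ for small $c_1$. □

**Proof of Theorem 2.3(B).** Inequality (2.5) follows from (3.1) and Lemma 5.2 with $\epsilon=1$, because $[\eta,1-\eta]$ has length at least $1/2$.

For the second assertion, let $X$ be the set of pairs $(h,\tau)$ with $h\in\mathcal H$ continuous and $\tau\in(\eta,1-\eta)$ irrational. With the supremum norm on the first factor, $X$ is completely metrizable. Given estimators $\tilde\tau_n$, put $\rho_n=1/(n\Delta_n^2)$ and

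$$X_u=\{(h,\tau)\in X:\ P_{h,\tau}(|\tilde\tau_n-\tau|>u\rho_n)\le1/4\ \text{ for all }n\ge u\},\qquad u=1,2,\dots$$

For each $n$, the law of the data is continuous on $X$ in total variation, since $k_0$ is locally constant at irrational $\tau$. By Fatou's lemma, $X_u$ is closed.

Suppose that the error is $O_p(\rho_n)$ at every point of $X$. Then the $X_u$ cover $X$, and by Baire's theorem some $X_u$ has an interior point $(h_0,\tau_1)$. Choose $\epsilon\in(0,1)$ so small that $((1-\epsilon)h_0,\tau_1)$ is also an interior point.

Take an irrational $\tau_2$ with $2u\rho_n<\tau_2-\tau_1<3u\rho_n$. Since $\Delta_n\to0$, Lemma 5.2 applies for large $n$ and provides a function $h$. As $\sup|h|\to0$ and $\rho_n\to0$, both

$$((1-\epsilon)h_0-h,\ \tau_1)\qquad\text{and}\qquad((1-\epsilon)h_0+h,\ \tau_2)$$

lie in $X_u$ for large $n$. Their mean vectors are within $\sigma$. Under one of them the error therefore exceeds $u\rho_n$ with probability at least $0.3$, which is a contradiction. □

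**Proof of Theorem 2.4.** In the equicontinuous case, (5.1) and (5.2) show that $\check k-k_0$ converges in law, along every parameter sequence, to the maximizer of the random walk that defines $p(\Delta)$. We may report the right endpoint $(\check k+1)/n$ of the selected cell as $\check\tau$, since a shift by $1/n$ affects none of the conclusions of Theorem 2.3(A). Then $\lceil n\check\tau\rceil-1=\check k$, and $\check\tau$ has both properties.

Now let $\mathcal H$ not be equicontinuous. Scale and dilate the function $B$ of Lemma 5.1 so that $B(a+bx)\in\mathcal H$ for all $a,b$, and $B\ge b_0>0$ on $[-1,1]$. We treat $0<|\Delta|\le b_0$, and by symmetry we may take $\Delta>0$. Let $\tilde\tau$ be efficient at $h\equiv0$, and put $\tilde k=\lceil n\tilde\tau\rceil-1$.

Take $h\equiv0$ and $\tau=(k_0+1)/n$, with $k_0$ uniformly distributed on $\mathcal K=\{k:(k+1)/n\in[\eta,1-\eta]\}$. The posterior on $\mathcal K$ is

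$$\pi(k)\propto\exp\{\Delta V(k)/\sigma^2\},\qquad V(k)=\sum_{i\le k}(\Delta/2-y_i).$$

Let $k^*$ be its mode. The process $V(k_0+j)-V(k_0)$ is the random walk that defines $p(\Delta)$, and the distance from $k_0$ to the ends of $\mathcal K$ tends to infinity in probability. Hence $P(k^*=k_0)\to p(\Delta)$. Efficiency then implies

$$E\{\pi(k^*)-\pi(\tilde k)\}\to0.$$

The walk drifts linearly to $-\infty$ and almost surely has no ties. The gap between the two largest posterior probabilities therefore converges in law to a strictly positive variable. It follows that $P(\tilde k\ne k^*)\to0$. We can thus choose $k_n$ in the middle third of $\mathcal K$ such that $P_{0,k_n}(\tilde k\ne k^*)\to0$.

Fix a positive integer $M$ and let $h_n(x)=-B((nx-k_n)/M)$, which lies in $\mathcal H$. Then $\sum_ih_n(x_i)^2\le CM$. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

$$P_{h_n,k_n}(\tilde k\ne k^*)\le e^{CM/\sigma^2}P_{0,k_n}(\tilde k\ne k^*)^{1/2}\to0.$$

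Under $(h_n,k_n)$, the increments of $V$ have mean at least $b_0/2$ for $|i-k_n|\le M$. Hence $V(k_n+M)-V(k)$ has mean at least $b_0M/4$ whenever $|k-k_n|\le M/2$. By Kolmogorov's inequality, all these differences are positive, except with probability at most $C\sigma^2/(b_0^2M)$. Consequently

$$\liminf_{n\to\infty}P_{h_n,k_n}(|\tilde k-k_n|>M/2)\ge1-C\sigma^2/(b_0^2M).$$

Since $M$ is arbitrary, the error of $\tilde\tau$ is not $O_p(n^{-1})$ uniformly. □
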